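\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Maj}{Maj}

\title{\bf A root-exponentially convergent hierarchy of eigencomputations for polynomial optimization}
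\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the minimum of a real form over the unit sphere can be read off from one eigenvalue of a symmetric matrix that depends linearly on the form. Existing hierarchies of this kind, such as that of Lovitz and Johnston, use the smallest eigenvalue, and their worst-case error decays polynomially in the matrix size $N$. We show that an interior eigenvalue, with index fixed in advance, achieves error $e^{-c\sqrt N}$. For forms of degree $2d\geq4$ in $n$ variables, size $d^{O(n)}\log^2(1/\varepsilon)$ suffices for a lower bound whose error is at most $\varepsilon$ times the range of the form. No genericity is assumed. Conversely, for $n\geq 3$ and small $\varepsilon$, size $\Omega(d^{n/18}\log^2(1/\varepsilon))$ is necessary, even if the index may depend on the form. The same rate, with unspecified constants, holds for minimization over any fixed compact semialgebraic set. The main ingredient is an extension of Newman's theorem on rational approximation of $|x|$ to all continuous semialgebraic functions on compact sets. Our matrices have norm up to $\varepsilon^{-d^{O(n)}}$, and we make no claim about their practical performance.
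\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Let $n,d\geq2$, and let $\F_{n,d}$ be the space of real forms of degree $2d$ in $n$ variables. For $p\in\F_{n,d}$ we study
\begin{equation}\label{eq:problem}
\pmin=\min_{x\in\R^n,\ \norm{x}=1}p(x).
\end{equation}
We write $\pmax$ for the maximum of $p$ on the sphere, and $\norm{p}_\infty$ for the maximum of $|p|$. The minimum of a quadratic form is an eigenvalue of a symmetric matrix whose entries are linear in the form. Lovitz and Johnston~\cite{LJ} showed that this remains approximately true in higher degree: a sequence of such eigenvalues converges to $\pmin$ from below. The semidefinite programs of the sum-of-squares hierarchy can thus be replaced by eigencomputations. We ask how large the matrix must be for a given accuracy.

We show that the answer is $d^{\Theta(n)}\log^2(1/\varepsilon)$, up to an absolute constant factor, when $n\geq3$ and the error $\varepsilon$ is small. In the rest of this introduction we review the known hierarchies, state the upper and lower bounds, and describe the extension to constrained problems. Throughout, $\lambda_j(\cdot)$ denotes the $j$-th smallest eigenvalue.

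\subsection{Hierarchies of minimum eigenvalues}

The $k$-th level of the hierarchy of~\cite{LJ} is the smallest eigenvalue of a symmetric matrix of size $N=\binom{n+k-1}{k}$ that is linear in $p$. Its error is $O(1/k)$. The $k$-th level of the harmonic hierarchy of Cristancho and Velasco~\cite{CV} is the minimum of $N=O(k^{n-1})$ linear functions of $p$, and so is the smallest eigenvalue of a diagonal matrix. Its error is $O(1/k^2)$. For fixed $n$ and $d$, these guarantees call for sizes of order $\varepsilon^{-(n-1)}$ and $\varepsilon^{-(n-1)/2}$.

Some power of $1/\varepsilon$ is unavoidable as long as the smallest eigenvalue is used. We record this for comparison, without optimizing the exponent. The proof is in Appendix~\ref{app:min}.

\begin{prop}\label{prop:min}
Let $A$ be a linear map from $\F_{n,d}$ to the real symmetric $N\times N$ matrices, with $A(\norm{x}^{2d})=I$. If $|\lambda_1(A(p))-\pmin|\leq\varepsilon\norm{p}_\infty$ for all $p$, then $\varepsilon\geq c_{n,d}N^{-10}$ for a constant $c_{n,d}>0$.
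\end{prop}

\subsection{The interior eigenvalue hierarchy}

Our main result is that this obstruction disappears when another eigenvalue is allowed.

\begin{theorem}[Interior eigenvalue hierarchy]\label{thm:upper}
There is an absolute constant $C$ with the following property. For all $n,d\geq2$ and $k\geq1$ there are an index $j_k$ and a linear map $A_k$ from $\F_{n,d}$ to the real symmetric matrices of some size $N_k\leq d^{Cn}k^2$, with $A_k(\norm{x}^{2d})=I$, such that for every $p\in\F_{n,d}$ the numbers $\eta_k=\lambda_{j_k}(A_k(p))$ satisfy $\eta_1\leq\eta_2\leq\cdots$ and
\[
0\leq\pmin-\eta_k\leq2^{-k}(\pmax-\pmin).
\]
Moreover, $\norm{A_k(p)}\leq2^{d^{Cn}k}\norm{p}_\infty$.
\end{theorem}

Neither $A_k$ nor $j_k$ depends on $p$. The estimate is uniform, so it covers forms with degenerate minimizers or with infinitely many minimizers. An inequality $\pmin\geq\eta$ is certified by checking that $A_k(p)-\eta I$ has fewer than $j_k$ negative eigenvalues.

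\begin{remark}
Theorem~\ref{thm:upper} concerns what one symmetric eigenproblem can express. We have not optimized $C$ or implemented the construction. Unlike the matrices of~\cite{LJ}, ours depend on a choice of coordinates and have large entries. The norm bound shows that, for fixed $n$ and $d$, a backward stable eigensolver needs $O(k)$ digits of working precision at level $k$.
\end{remark}

\subsection{Optimality}

Both the factor $k^2$ and the exponential factor in Theorem~\ref{thm:upper} are necessary.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\geq3$ and $d\geq2$, and let $\varepsilon>0$ be sufficiently small in terms of $n$ and $d$. Let $A$ be an affine map from $\F_{n,d}$ to the Hermitian $N\times N$ matrices. Suppose that $A(p)$ has some eigenvalue within $\varepsilon$ of $\pmin$ whenever $\norm{p}_\infty\leq1$. Then
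\[
N\geq c\,d^{n/18}\log^2(1/\varepsilon).
\]
\end{theorem}

The entries of $A$ are unrestricted here, and the eigenvalue need not be a lower bound. The theorem also covers generalized eigenproblems $A(p)\psi=\lambda B\psi$ with a fixed $B\succ0$. For fixed $n\geq3$ and $d\geq2$, the two theorems show that the best worst-case error at size $N$ is $e^{-\Theta(\sqrt N)}$.

\subsection{Constrained optimization and rational approximation}

Section~7 of~\cite{LJ} asks for hierarchies of eigencomputations for constrained problems, and shows that the reduction to Hermitian optimization used there can fail under constraints. With interior eigenvalues, every compact semialgebraic feasible set can be handled at the same rate.

\begin{theorem}[Constrained hierarchy]\label{thm:constrained}
Let $X\subseteq\R^n$ be nonempty, compact and semialgebraic, and let $d\geq1$. For each $k\geq1$ there are an index $j_k$ and a linear map $A_k$ from the polynomials of degree at most $d$ to the real symmetric matrices of size $O(k^2)$, with $A_k(1)=I$, such that $\eta_k=\lambda_{j_k}(A_k(p))$ is nondecreasing in $k$ and
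\[
0\leq\min_Xp-\eta_k\leq2^{-k}\big(\max_Xp-\min_Xp\big)
\]
for every $p$. The implied constant depends on $X$ and $d$.
\end{theorem}

Both upper bounds come from approximating the optimal value by a rational function of the coefficients of $p$. The underlying approximation theorem may be of independent interest.

\begin{theorem}[Rational approximation]\label{thm:newman}
Let $f$ be a continuous semialgebraic function on a compact semialgebraic set $X\subseteq\R^m$. There are constants $C_f,c_f>0$ such that for every $N$ there is a real rational function $R$ of degree at most $N$, with no poles in $\R^m$, for which $|f-R|\leq C_fe^{-c_f\sqrt N}$ on $X$.
\end{theorem}

Newman~\cite{Newman} proved this for $f(x)=|x|$, and showed that the exponent $\sqrt N$ cannot be improved in that case.

We briefly describe the proof. The value $f(v)$ is a real eigenvalue of a nonsymmetric matrix that is rational in $v$. We sort all eigenvalues of this matrix along a tilted direction in $\C$, by applying a rational approximation of the sign function to their pairwise differences. An eigenvalue is real exactly when its position is unchanged after the direction is conjugated. A single layer of sign approximations therefore isolates the eigenvalue we want. This procedure fails near the discriminant and for unlucky directions, so we run it for several perturbations and directions. The results are combined by a rational majority vote whose degree does not depend on the accuracy.

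\subsection{Related work}

Blomenhofer and Laurent~\cite{BL} refined the analysis of the hierarchy of~\cite{LJ}. They showed that its error can be $\Omega(1/k^2)$, and that it does not have generic finite convergence. Moreno and Chandrasekaran~\cite{MC} developed spectral relaxations for constrained problems that specialize to it on the sphere. Lasserre's spectral upper bounds~\cite{Las} converge as $\Theta(1/k^2)$ on the sphere~\cite{dKL}. All of these use extreme eigenvalues. For the sum-of-squares hierarchy, Fang and Fawzi~\cite{FF} proved an $O(1/k^2)$ rate on the sphere. Finite or exponential convergence of sum-of-squares hierarchies is known under nondegeneracy assumptions~\cite{Nie,BR}, at levels or rates that depend on the objective. We know of no earlier hierarchy of symmetric eigenproblems, linear in $p$, whose worst-case error decays faster than every power of the size.

It is classical that $\pmin$ is a root of a resultant~\cite{Qi}, so that it appears among the eigenvalues of a nonsymmetric Macaulay pencil of size $d^{O(n)}$. Deciding which eigenvalue it is requires a further computation. This description is our starting point, and we claim no improvement on the bit complexity of algebraic algorithms for~\eqref{eq:problem}. Theorems~\ref{thm:upper} and~\ref{thm:lower} say that the cost of insisting on a symmetric eigenproblem grows as $\log^2(1/\varepsilon)$.

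Newman's theorem was extended to broad classes of univariate functions by Gonchar~\cite{Gonchar} and others. Telgarsky~\cite{Tel} used it to approximate piecewise linear functions of several variables. We have not seen Theorem~\ref{thm:newman} stated before. Several of our tools are standard. We approximate the sign function by sinc quadrature~\cite{Stenger}, sort by counting comparisons~\cite{MP}, and convert formulas into linear pencils as in~\cite{Valiant,HMV}. The lower bound combines an integral estimate in the style of Newman~\cite{Newman} with a variant of the Schwarz lemma for Cartesian products used in transcendence theory~\cite{Wal}.

\section{Background and notation}\label{sec:background}

In this section we collect the tools used below. Vector norms are Euclidean, matrix norms are operator norms, and $\tr_2$ is the partial trace over the second tensor factor.

\subsubsection*{Realizations}

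Let $F$ be a matrix-valued function on a set $U\subseteq\R^m$. A \emph{realization} of $F$ on $U$ is an expression
\[
F(v)=c\,B(v)^{-1}b,\qquad B(v)=B_0+v_1B_1+\dots+v_mB_m,
\]
where $b,c,B_i$ are constant complex matrices and $B(v)$ is invertible on $U$. Its \emph{size} is the size of $B$. It has \emph{bound} $\beta\geq2$ if $b$, $c$, all $B_i$, and all $B(v)^{-1}$ with $v\in U$ have norm at most $\beta$. By Cramer's rule, a scalar function with a realization of size $r$ is rational of degree at most $r$. An affine function $F$ is realized as the upper right block of $\left[\begin{smallmatrix}I&-F\\0&I\end{smallmatrix}\right]^{-1}$.

\begin{lemma}\label{lem:calculus}
Let $F,F_1,\dots,F_q$ have realizations on $U$ of size at most $r$ and bound $\beta$. Then the following functions, when defined, have realizations on $U$.
\begin{enumerate}
\item $F_1+\dots+F_q$, with size at most $qr$ and bound $q\beta$.
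\item $F_1\cdots F_q$, with size at most $qr$ and bound $\beta^{O(q)}$.
\item $F\otimes I_q$ and $I_q\otimes F$, with size at most $qr$ and bound $\beta$.
\item $F^{-1}$, with size at most $2r$ and bound $(\beta+\sup_U\norm{F^{-1}})^{O(1)}$.
\item $\re F$, with size at most $2r$ and bound $\beta$.
\end{enumerate}
The last realization is real, and the others are real if the given ones are.
\end{lemma}

\begin{proof}
For sums, use a block diagonal pencil. For products, let $F_i=c^{(i)}(B^{(i)})^{-1}b^{(i)}$, and use the pencil with diagonal blocks $B^{(i)}$ and superdiagonal blocks $-b^{(i)}c^{(i+1)}$. For $i\leq j$, the $(i,j)$ block of its inverse is $(B^{(i)})^{-1}b^{(i)}c^{(i+1)}\cdots(B^{(j)})^{-1}$. For the third item, tensor all matrices with $I_q$. For the fourth, $-F$ is the Schur complement of $B$ in $\left[\begin{smallmatrix}B&b\\c&0\end{smallmatrix}\right]$, and the block inversion formula gives both the realization and the bound. For the fifth, regard complex matrices as real matrices of twice the size.
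\end{proof}

Constant factors can be absorbed into $b$ and $c$. The first item therefore also covers traces, partial traces, and assembling a matrix from its entries. The next lemma removes all poles outside $U$.

\begin{lemma}\label{lem:regularize}
Let the scalar function $F$ have a real realization on $U$ of size $r$ and bound $\beta$, and let $0<\gamma<1$. There is a function $\widetilde F$ with $|F-\widetilde F|\leq\gamma$ on $U$ that has a real realization on all of $\R^m$, of size $2r$ and bound $(\beta/\gamma)^{O(1)}$.
\end{lemma}

\begin{proof}
Let
\[
B^{[t]}=\begin{bmatrix}tI&B\\B^\T&-tI\end{bmatrix},\qquad F_t=\begin{bmatrix}0&c\end{bmatrix}(B^{[t]})^{-1}\begin{bmatrix}b\\0\end{bmatrix}.
\]
The square of $B^{[t]}$ is $(t^2I+BB^\T)\oplus(t^2I+B^\T B)$. Its inverse therefore has norm at most $1/t$ everywhere, and at most $\beta$ on $U$. On $U$ we have $F_0=F$, and the resolvent identity gives $|F_t-F|\leq t\beta^4$. Take $t=\gamma/\beta^4$.
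\end{proof}

\subsubsection*{The sign function}

We use the following form of a standard approximation. A proof is in Appendix~\ref{app:sign}.

\begin{lemma}\label{lem:sign}
Let $0<\varphi,\gamma\leq1/2$, let $h=\varphi/\log(1/\gamma)$ and $J=\lceil2\log(1/\gamma)/h\rceil$, and let
\[
S(t)=\frac h\pi\sum_{a=-J}^{J}\left(\frac{e^{ah}}{t-\ii e^{ah}}+\frac{e^{ah}}{t+\ii e^{ah}}\right).
\]
Then $S(0)=0$, and $|S(t)-\sgn\re t|\leq3\gamma$ whenever $\gamma\leq|t|\leq1/\gamma$ and $|\re t|\geq\varphi|t|$.
\end{lemma}

The function $S$ has $O(\varphi^{-1}\log^2(1/\gamma))$ poles. They are purely imaginary, with moduli between $\gamma^2/e$ and $e/\gamma^2$.

\subsubsection*{Two classical inequalities}

Let $H_1,H_2$ be Hermitian matrices whose spectra are at distance at least $g>0$. Then
\begin{equation}\label{eq:residual}
\left|\lambda_j\begin{bmatrix}H_1&E\\E^*&H_2\end{bmatrix}-\lambda_j(H_1\oplus H_2)\right|\leq\frac{\norm{E}^2}{g}\qquad\text{for all }j;
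\end{equation}
see~\cite{LiLi}. We also use \emph{Bernstein's inequality}, applied one variable at a time~\cite[Section 5.5]{Ransford}. Fix a real box with nonempty interior and a bounded complex set. If a polynomial of degree at most $q$ has modulus at most $1$ on the box, then it has modulus at most $e^{O(q)}$ on the set. The same holds with a polydisc in place of the box.

\section{Rational approximation}\label{sec:rational}

In this section we prove a quantitative version of Theorem~\ref{thm:newman}. We first isolate the data that the proof needs.

\begin{definition}\label{def:root}
Let $f:\R^m\to\R$ and let $W\geq2$ be an integer. A \emph{root description} of $f$ of \emph{complexity} $W$ consists of a nonzero real polynomial $\Delta(v)$, a real $D\times D$ matrix function $C(v)$ defined where $\Delta(v)\neq0$, and real polynomials $g_1(v),\dots,g_s(v)$, with the following properties.
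\begin{enumerate}
\item[(R1)] The numbers $m$, $D$, $2^s$ and $\deg\Delta$ are at most $W$. The top-degree homogeneous part of $\Delta$ has modulus at least $2^{-W}$ at some unit vector $u$. For $\norm{v},\norm{v'}\leq2$ we have $|f(v)-f(v')|\leq2^W\norm{v-v'}^{1/W}$.
\item[(R2)] For $0<\delta\leq1/2$, let $U_\delta=\{v:\norm{v}\leq2,\ |\Delta(v)|\geq\delta\}$. On $U_\delta$, the functions $C$ and $g_a$ have realizations of size at most $W$ and bound $\delta^{-W}$, the $D$ eigenvalues of $C$ are at mutual distance at least $\delta^W$, and $|g_a|\geq\delta^W$.
\item[(R3)] There is a function $j:\{\pm1\}^s\to\{1,\dots,D\}$ such that, whenever $\norm{v}\leq2$ and $\Delta(v)\neq0$, the value $f(v)$ is the $j(\sigma)$-th smallest real eigenvalue of $C(v)$, where $\sigma_a=\sgn g_a(v)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:rational}
Let $f$ have a root description of complexity $W$, and let $0<\varepsilon\leq1/2$. There is a function $R$ with $|R-f|\leq\varepsilon$ on the unit ball that has a real realization on $\R^m$ of size $W^{O(1)}\log^2(1/\varepsilon)$ and bound $\varepsilon^{-W^{O(1)}}$. The implied constants are absolute.
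\end{theorem}

\subsection{A rational majority vote}

Let $q\geq1$ and $T=(q+1)^2$, and split $\{1,\dots,T\}$ into $q+1$ groups of size $q+1$. For $x\in\R^T$ and a group $G$, let $x_G$ be the first coordinate of $x$ in $G$, and let $\sigma_G=(\sum_{\nu\in G}(x_\nu-x_G)^2)^{1/2}$. For $\gamma>0$ define the rational function
\[
\Maj_\gamma(x)=\frac{\sum_Gw_Gx_G}{\sum_Gw_G},\qquad w_G=\frac1{\gamma^2+\sigma_G^2}.
\]

\begin{lemma}\label{lem:majority}
If all but at most $q$ coordinates of $x$ are within $\gamma$ of a number $y$, then $|\Maj_\gamma(x)-y|\leq8T\gamma$.
\end{lemma}

\begin{proof}
Every group contains an accurate coordinate, so $|x_G-y|\leq\sigma_G+\gamma$. It follows that $w_G|x_G-y|\leq2/\gamma$. Some group contains only accurate coordinates, and its weight is at least $1/((4q+1)\gamma^2)$. The error is therefore at most $2(q+1)(4q+1)\gamma\leq8T\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rational}}

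Call a positive number \emph{moderate} if it is at most $\varepsilon^{-W^{O(1)}}$. In particular, $2^{W^{O(1)}}$ is moderate. By Lemma~\ref{lem:calculus}, moderate bounds are preserved under sums of moderately many terms, products of $W^{O(1)}$ factors, and inversion of a function whose inverse has moderate norm. We nest these operations only to an absolutely bounded depth. Set
\[
q=W^2,\quad T=(q+1)^2,\quad\varepsilon_0=\frac{\varepsilon}{64T^2},\quad\varepsilon_1=\Big(\frac{\varepsilon_0}{2^{W+1}}\Big)^W,\quad\delta=\Big(\frac{\varepsilon_1}{4T}\Big)^W.
\]
The reciprocals of $\varepsilon_0$, $\varepsilon_1$ and $\delta$ are moderate.

\paragraph{Step 1: an exact formula.}
Fix $\theta\in(0,1]$ and let $\omega=1+\ii\theta$. Let $U_{\delta,\theta}$ be the set of $v\in U_\delta$ for which all eigenvalues $\lambda,\lambda'$ of $C(v)$ satisfy
\begin{equation}\label{eq:angle}
|\re(\omega(\lambda-\lambda'))|\geq\frac{|\lambda-\lambda'|}{4T}.
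\end{equation}
The spectrum is closed under conjugation, so~\eqref{eq:angle} also holds with $\bar\omega$ in place of $\omega$.

Let $v\in U_{\delta,\theta}$. Order the eigenvalues by increasing $\re(\omega\lambda)$, and let $\pos(\lambda)\in\{1,\dots,D\}$ be the position of $\lambda$. Then
\begin{equation}\label{eq:position}
\begin{split}
\pos(\lambda)&=\frac{D+1}2+\frac12\sum_{\lambda'}\sgn\re(\omega(\lambda-\lambda')),\\
\pos(\bar\lambda)&=\frac{D+1}2+\frac12\sum_{\lambda'}\sgn\re(\bar\omega(\lambda-\lambda')),
\end{split}
\end{equation}
where $\sgn0=0$. Let $L_0,\dots,L_D$ be the Lagrange polynomials for the nodes $0,\dots,D$, and put
\begin{equation}\label{eq:LE}
\Lambda_i=\sum_\lambda\lambda\,L_i(\pos(\lambda)),\qquad E_i=\sum_\lambda L_i(\pos(\lambda))\,L_i(\pos(\bar\lambda)).
\end{equation}
Thus $\Lambda_i$ is the eigenvalue in position $i$. The number $E_i$ is $1$ if this eigenvalue is real, and $0$ otherwise. The real eigenvalues appear in their natural order, because $\re(\omega\lambda)=\lambda$ for real $\lambda$. By (R3),
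\begin{equation}\label{eq:select}
f(v)=\sum_{\sigma\in\{\pm1\}^s}\ \prod_{a=1}^s\frac{1+\sigma_a\sgn g_a(v)}2\ \sum_{i=1}^D\Lambda_iE_i\,L_{j(\sigma)}(E_1+\dots+E_i).
\end{equation}

\paragraph{Step 2: approximating the signs.}
Let $S$ be as in Lemma~\ref{lem:sign}, with $\varphi=1/(6T)$ and with $\gamma$ to be chosen. Define $F_\theta(v)$ by the formulas~\eqref{eq:position}--\eqref{eq:select}, with each $\sgn\re t$ replaced by $S(t)$ and each $\sgn g_a$ replaced by $S(g_a)$.

These formulas express $f(v)$ as a polynomial of degree $W^{O(1)}$ in the signs. The sum of the moduli of its coefficients is at most $2^{W^{O(1)}}(1+\norm{C(v)})$, which is moderate and independent of $\gamma$. By (R2) and~\eqref{eq:angle}, each nonzero argument $t$ of $S$ satisfies $|\re t|\geq\varphi|t|$, and both $|t|$ and $1/|t|$ are moderate. We can therefore choose $\gamma$, with $1/\gamma$ moderate, so that $|F_\theta-f|\leq\varepsilon_0/4$ on $U_{\delta,\theta}$. With this choice, $S$ has $W^{O(1)}\log^2(1/\varepsilon)$ poles.

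\paragraph{Step 3: a realization.}
Let $X=C\otimes I-I\otimes C$, whose eigenvalues are the differences $\lambda-\lambda'$. Define
\[
\Omega=\frac{D+1}2I+\frac12\tr_2S(\omega X),\qquad\Omega'=\frac{D+1}2I+\frac12\tr_2S(\bar\omega X).
\]
An eigenbasis of $C$ diagonalizes $\Omega$ and $\Omega'$, and their diagonal entries are the approximate versions of $\pos(\lambda)$ and $\pos(\bar\lambda)$. The approximate versions of $\Lambda_i$ and $E_i$ are therefore
\[
\tr(C\,L_i(\Omega))\qquad\text{and}\qquad\tr(L_i(\Omega)L_i(\Omega')).
\]

Let $\zeta$ be a pole of $S$. On $U_{\delta,\theta}$, every eigenvalue of $\omega X-\zeta I$ has modulus at least $\min(\gamma^2/e,\delta^W/4T)$. This matrix has size $D^2$ and moderate norm, so its inverse has moderate norm by Cramer's rule. The inverse thus has a realization of size $W^{O(1)}$ and moderate bound, and the same is true with $\bar\omega$. Summing over the poles realizes $S(\omega X)$ and $S(\bar\omega X)$ with size $W^{O(1)}\log^2(1/\varepsilon)$. The functions $S(g_a)$ are treated in the same way.

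The function $F_\theta$ is obtained from these by a bounded number of rounds of sums and products, each with $W^{O(1)}$ terms. We take its real part and apply Lemma~\ref{lem:regularize}. This gives a function $R_\theta$ with
\[
|R_\theta-f|\leq\varepsilon_0/2\quad\text{on }U_{\delta,\theta},
\]
and with a real realization on $\R^m$ of size $W^{O(1)}\log^2(1/\varepsilon)$ and moderate bound.

\paragraph{Step 4: voting.}
For $\mu,\nu\in\{1,\dots,T\}$ let
\[
v_\mu=v+\frac{\mu\varepsilon_1}Tu,\qquad x_{\mu\nu}(v)=R_{\nu/T}(v_\mu).
\]
Suppose that $\norm{v}\leq1$. By (R1) we have $|f(v_\mu)-f(v)|\leq\varepsilon_0/2$. Hence $x_{\mu\nu}$ is within $\varepsilon_0$ of $f(v)$ whenever $v_\mu\in U_{\delta,\nu/T}$.

The polynomial $t\mapsto\Delta(v+tu)$ has degree at most $W$, and its leading coefficient has modulus at least $2^{-W}$. Each of its roots is at distance less than $\varepsilon_1/2T$ from at most one of the points $\mu\varepsilon_1/T$. So $v_\mu\in U_\delta$ for all but at most $W\leq q$ values of $\mu$.

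Fix such a $\mu$ and two distinct eigenvalues of $C(v_\mu)$, and write $(\lambda-\lambda')/|\lambda-\lambda'|=a+\ii b$. Inequality~\eqref{eq:angle} fails only if $|a-\theta b|<1/4T$. This forces $|b|\geq1/2$, so two such values of $\theta$ differ by less than $1/T$. Each pair of eigenvalues thus excludes at most one $\nu$, and $v_\mu\in U_{\delta,\nu/T}$ for all but at most $D^2\leq q$ values of $\nu$.

Now put
\[
y_\mu=\Maj_{\varepsilon_0}(x_{\mu1},\dots,x_{\mu T}),\qquad R=\Maj_{8T\varepsilon_0}(y_1,\dots,y_T).
\]
Two applications of Lemma~\ref{lem:majority} give $|R(v)-f(v)|\leq64T^2\varepsilon_0=\varepsilon$. The functions $x_{\mu\nu}$ are moderate on all of $\R^m$. Every denominator in the two votes is therefore positive on $\R^m$, with moderate reciprocal. By Lemma~\ref{lem:calculus}, the votes multiply the size by $W^{O(1)}$ and keep the bound moderate. This completes the proof.\qed

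\section{Proof of convergence}\label{sec:convergence}

In this section we prove Theorem~\ref{thm:upper}. We first convert a realization into an eigenvalue of a homogeneous symmetric pencil, and then give a root description for~\eqref{eq:problem}.

\subsection{From rational functions to eigenvalues}

\begin{lemma}\label{lem:eigen}
Let $R\leq0$ be a function on the unit sphere of $\R^m$ with a real realization of size $r$ and bound $\beta$, and let $0<\gamma\leq1/2$. There are an index $j$ and a real symmetric matrix $A(v)$, linear in $v$ and of size at most $(r+1)(m+2)^2$, such that for every unit vector $v$,
\[
|\lambda_j(A(v))-R(v)|\leq\gamma\qquad\text{and}\qquad\norm{A(v)}\leq(m\beta/\gamma)^{O(1)}.
\]
\end{lemma}

\begin{proof}
Write $R=cB^{-1}b$, let $\kappa=\gamma/\beta^4$, and define
\[
Z(v)=\begin{bmatrix}B(v)&-\kappa b\end{bmatrix},\qquad Q=\frac1{2\kappa}\begin{bmatrix}0&c^\T\\c&0\end{bmatrix}.
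\]
For a unit vector $v$, the kernel of $Z(v)$ is spanned by $z(v)=(\kappa B(v)^{-1}b,1)$. The Rayleigh quotient of $Q$ at $z(v)$ is
\[
R_\kappa(v)=\frac{R(v)}{1+\kappa^2\norm{B(v)^{-1}b}^2}\leq0,
\]
and $|R_\kappa(v)-R(v)|\leq\kappa^2\beta^7\leq\gamma/2$.

We next remove the constant terms. Write $Z(v)=Z_0+Z_1(v)$ with $Z_1$ linear. For $(t,w)\in\R\oplus\R^m$ let
\[
\Gamma(v)(t,w)=(\langle v,w\rangle,tv),\qquad G(v)(t,w)=(v_iw_l-v_lw_i)_{i<l}.
\]
For a constant $M>0$, define the linear matrix functions
\[
\K(v)=\begin{bmatrix}Z_0\otimes\Gamma(v)+Z_1(v)\otimes I_{m+1}\\I_{r+1}\otimes G(v)\end{bmatrix},\qquad
A(v)=\begin{bmatrix}Q\otimes\Gamma(v)&M\K(v)^\T\\M\K(v)&0\end{bmatrix}.
\]
The size of $A$ is $(2r+1)(m+1)+(r+1)\binom m2$.

Let $\norm{v}=1$ and $e_\pm=(1,\pm v)/\sqrt2$. Then $\Gamma(v)e_\pm=\pm e_\pm$ and $G(v)e_\pm=0$. On the orthogonal complement of $e_+$ and $e_-$, the map $\Gamma(v)$ vanishes and $G(v)$ is an isometry. Hence $\K^\T\K$ is the direct sum of $Z(v)^\T Z(v)$, of $Z(-v)^\T Z(-v)$, and of a matrix $\succeq I$. It follows that
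\[
\ker\K(v)=\operatorname{span}\{z(v)\otimes e_+,\ z(-v)\otimes e_-\}.
\]
In particular, $\K(v)$ has constant rank $\varrho=(r+1)(m+1)-2$. Its nonzero singular values are at least $1/\beta$, because $ZZ^\T\succeq BB^\T$.

Write $A(v)=X+Y$, where $X=(Q\otimes\Gamma(v))\oplus0$. Then $\norm{X}\leq\xi:=\beta/\kappa$. The matrix $Y$ has $\varrho$ eigenvalues at most $-M/\beta$ and $\varrho$ eigenvalues at least $M/\beta$, and its kernel is $\ker\K\oplus\ker\K^\T$. The compression of $X$ to this kernel has eigenvalues $R_\kappa(v)$ and $-R_\kappa(-v)$, and all others are zero. The smallest is $R_\kappa(v)$.

Take $M=4\beta\xi^2/\gamma$, and split $A(v)$ into blocks along $\ker Y\oplus(\ker Y)^\perp$. The spectra of the diagonal blocks are at distance at least $M/\beta-2\xi\geq M/2\beta$. The $(\varrho+1)$-th smallest eigenvalue of their direct sum is $R_\kappa(v)$. By~\eqref{eq:residual},
\[
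|\lambda_{\varrho+1}(A(v))-R_\kappa(v)|\leq2\beta\xi^2/M=\gamma/2.
\]
So $j=\varrho+1$ has the required property. The norm bound follows from the choice of $M$.
\end{proof}

\begin{prop}\label{prop:window}
Let $f:\R^m\to(-\infty,0]$ satisfy $f(tv)=tf(v)$ for $t\geq0$, and have a root description of complexity $W$. For $0<\varepsilon\leq1/2$ there are an index $j$ and a real symmetric matrix $A(v)$, linear in $v$ and of size $W^{O(1)}\log^2(1/\varepsilon)$, such that for all $v$,
\[
\tfrac38\varepsilon\norm{v}\leq f(v)-\lambda_j(A(v))\leq\tfrac58\varepsilon\norm{v}\qquad\text{and}\qquad\norm{A(v)}\leq\varepsilon^{-W^{O(1)}}\norm{v}.
\]
\end{prop}

\begin{proof}
Let $R$ approximate $f$ within $\varepsilon/16$, as in Theorem~\ref{thm:rational}. The function $R-\varepsilon/2$ is negative on the unit sphere. Apply Lemma~\ref{lem:eigen} to it with $\gamma=\varepsilon/16$, and extend to all $v$ by homogeneity.
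\end{proof}

\subsection{A root description for the sphere}

Each $p\in\F_{n,d}$ can be written uniquely as
\begin{equation}\label{eq:coordinates}
p=p(1,0,\dots,0)\norm{x}^{2d}+p_v,
\end{equation}
where $p_v$ has no $x_1^{2d}$ term and $v\in\R^m$ lists its other coefficients. Here $m\leq(2d+1)^n$. Let $f(v)=(p_v)_{\min}$. This function is positively homogeneous and $\sqrt m$-Lipschitz. It is nonpositive, because $p_v$ vanishes at a point of the sphere.

We use the following classical facts about the resultant $\operatorname{Res}(\partial_1q,\dots,\partial_nq)$ of a form $q$ of degree $2d$.
\begin{itemize}
\item It is a polynomial with integer coefficients in the coefficients of $q$. It has degree $n(2d-1)^{n-1}$ and is irreducible over $\C$. It vanishes exactly when $q$ has a singular zero in complex projective space~\cite[Chapter 13]{GKZ}.
\item At a smooth point $q$ of its zero set, this singular zero is unique. This follows from the biduality theorem~\cite[Chapter 1]{GKZ}.
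\item It equals $\det M_1/\det M_2$, where $M_1$ is Macaulay's matrix, of size $\binom{n(2d-1)}{n-1}=d^{O(n)}$, and $M_2$ is a principal submatrix. Each entry of $M_1$ is zero or a coefficient of some $\partial_iq$, and $M_1=2d\cdot I$ when $q=\sum_ix_i^{2d}$~\cite[Chapter 3, Section 4]{CLO}.
\end{itemize}

\begin{lemma}\label{lem:sphere}
The function $f$ has a root description of complexity $d^{O(n)}$.
\end{lemma}

\begin{proof}
Let $\Phi(v,y)=\sum_{i=0}^D\phi_i(v)y^i$, with $\phi_D\neq0$, be the resultant for $q=p_v-y\norm{x}^{2d}$. The map $(v,y)\mapsto q$ is a linear isomorphism, so $\Phi$ is irreducible. For $y=f(v)$ the form $q$ is nonnegative and has a real zero, which must be singular. Thus $\Phi(v,f(v))=0$. In particular $D\geq1$, and irreducibility gives $\disc_y\Phi\neq0$.

Since $\det M_2$ is a nonzero polynomial in $(v,y)$, there are distinct integers $y_0,\dots,y_D$ of modulus $d^{O(n)}$ such that no $\det M_2(\cdot,y_i)$ vanishes identically. Let $C(v)$ be the companion matrix of $\Phi(v,\cdot)/\phi_D(v)$, let $s=0$ and $j=1$, and let
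\[
\Delta(v)=\phi_D(v)\cdot\disc_y\Phi(v)\cdot\prod_{i=0}^D\det M_2(v,y_i).
\]

We verify (R3). Suppose that $\Delta(v)\neq0$, and let $y$ be a real root of $\Phi(v,\cdot)$. This root is simple, so $q$ has a unique singular zero. That zero is fixed by conjugation, and is therefore represented by a real unit vector $x$. Then $y=p_v(x)\geq f(v)$. So $f(v)$ is the smallest real root.

For the estimates, let $\norm{\cdot}_1$ be the sum of the moduli of the coefficients. As $\Phi$ divides the nonzero polynomial $\det M_1$ in $\mathbb Z[v,y]$, Mahler's inequality~\cite{Mahler} gives
\[
\norm{\Phi}_1\leq2^{(m+1)\deg\Phi}\norm{\det M_1}_1\leq2^{d^{O(n)}}.
\]
Hence $\Delta$ and its displayed factors are integer polynomials of degree $d^{O(n)}$ with $\norm{\cdot}_1\leq2^{d^{O(n)}}$. The top-degree part of $\Delta$ takes a nonzero integer value at some point of $\{1,\dots,1+\deg\Delta\}^m$. Normalizing this point gives the vector $u$ in (R1).

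On $U_\delta$, each displayed factor of $\Delta$ has modulus at least $\delta2^{-d^{O(n)}}$. By Cauchy's bound, the roots of $\Phi(v,\cdot)$ have modulus at most $2^{d^{O(n)}}/\delta$. The discriminant is $\phi_D^{2D-2}$ times the product of the squared differences of the roots, so the roots are at mutual distance at least $\delta^{d^{O(n)}}$.

It remains to realize $C$. The elementary symmetric functions $\epsilon_i$ of the eigenvalues of a matrix $M$ satisfy Newton's identities $i\epsilon_i=\sum_{l=1}^i(-1)^{l-1}\epsilon_{i-l}\tr(M^l)$. If $M$ has size $r$, this writes $\det M$ as an entry of a product of $r$ matrices of size at most $r+1$, whose entries are constants or constant multiples of the $\tr(M^l)$. By Lemma~\ref{lem:calculus}, the functions $\det M_1(v,y_i)$ and $\det M_2(v,y_i)$ have realizations of size $d^{O(n)}$ and bound $2^{d^{O(n)}}$ on the ball of radius $2$. Dividing gives $\Phi(v,y_i)$, interpolating gives the $\phi_i$, and dividing by $\phi_D$ gives $C$. The resulting realization on $U_\delta$ has size $d^{O(n)}$ and bound $\delta^{-d^{O(n)}}$. This proves (R2).
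\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In~\eqref{eq:coordinates} we have $\norm{p_v}_\infty\leq\pmax-\pmin$. Interpolation on the grid $\{0,\dots,2d\}^n$ then gives $\norm{v}\leq H(\pmax-\pmin)$ for a constant $1\leq H\leq2^{d^{O(n)}}$. Let $A$ and $j_k$ be given by Proposition~\ref{prop:window} and Lemma~\ref{lem:sphere} with $\varepsilon=2^{-k}/H$, and put
\[
A_k(p)=p(1,0,\dots,0)\,I+A(v).
\]
This has the stated size and norm, and
\[
\tfrac38\,2^{-k}\norm{v}/H\leq\pmin-\eta_k\leq\tfrac58\,2^{-k}\norm{v}/H.
\]
The error bound follows. Monotonicity follows from $\frac5{16}<\frac38$.
\end{proof}

\section{Proof of optimality}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We first pass to a family of univariate polynomials with five terms. Near a member of this family with a fourfold zero, the minimum behaves like $-|t|^{4/3}$. We show that a Hermitian pencil can follow this singularity only if its determinant is extremely small there. These members are spread out so widely that the determinant must then have large degree.

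Throughout, $O(\cdot)$ may depend on $n$ and $d$, but not on $A$ or $\varepsilon$. We put
\[
\delta=\sqrt\varepsilon,\qquad\ell=\log(1/\delta).
\]

\subsection{Reduction to one variable}

Let $d_0$ be the largest power of two with $d_0\leq d$. Let $K\geq1$ be the largest power of two with $K^3\leq2d_0^{n-2}$. Since $d_0\geq\sqrt d$ and $n-2\geq n/3$,
\begin{equation}\label{eq:K}
K\geq\tfrac12d^{n/18}.
\end{equation}
Let $(e_0,\dots,e_4)$ be $(0,1,K,K^2,K^3)$ if $K\geq2$, and $(0,1,2,3,4)$ if $K=1$. We identify $a\in\C^5$ with the polynomial $a(\tau)=\sum_ia_i\tau^{e_i}$, so that adding a scalar to $a$ changes only $a_0$. Let $a^{\rho,\sigma}(\tau)=\rho\,a(\sigma\tau)$, and for real $a$ let $\mu(a)=\inf_{\tau\in\R}a(\tau)$.

Choose a nonzero $g\in\R^5$ that vanishes to order at least four at $\tau=1$. By Descartes' rule of signs, its coefficients are nonzero and alternate in sign, the order is exactly four, and there is no other positive root. Normalize so that $g_4>0$ and $\max_i|g_i|=1$. The odd powers of $\tau$ have negative coefficients, so $g(-\tau)>g(\tau)$ for $\tau>0$. Thus $g>0$ on $\R\setminus\{1\}$. Fix a compact neighborhood $\mathcal N\subseteq\R^5$ of $\{g^{\rho,\sigma}:\rho,\sigma\in[1,2]\}$ on which the infimum $\mu$ is attained in $[-2,2]$. Then $\mu$ is Lipschitz on $\mathcal N$.

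\begin{lemma}\label{lem:reduction}
There is an affine Hermitian $N\times N$ pencil $H(a)=a_0I+H'(a_1,\dots,a_4)$ that has an eigenvalue within $O(\delta)$ of $\mu(a)$ for every $a\in\mathcal N$.
\end{lemma}

\begin{proof}
Name the variables $x_0,\dots,x_{n-1}$. Let $\Theta=1+\sum_{j=1}^{n-2}4^{d_0^{j-1}}$, and let $p_0$ be the positive multiple of
\[
(\norm{x}^2-\Theta x_0^2)^2\norm{x}^{2d-4}+\sum_{j=1}^{n-3}\big(x_{j+1}x_0^{d_0-1}-x_j^{d_0}\big)^2\norm{x}^{2d-2d_0}
\]
with $\norm{p_0}_\infty=1/2$. For $1\leq i\leq4$ we can write $e_i=l\,d_0^{j-1}$ with integers $l\leq2d$ and $1\leq j\leq n-2$. Put $p_i=\Theta^dx_j^lx_0^{2d-l}$.

For each $\tau\in[-2,2]$ there is a unit vector with $x_0=\Theta^{-1/2}$ and $x_j=x_0\tau^{d_0^{j-1}}$ for $1\leq j\leq n-2$. At this vector, $p_0=0$ and $p_i=\tau^{e_i}$. Conversely, let $x$ be a unit vector at which $p_0(x)=h^2$ is small, with $h\geq0$. Then $x_0^2=\Theta^{-1}+O(h)$. With $\tau=x_1/x_0$, induction on $j$ gives $x_j/x_0=\tau^{d_0^{j-1}}+O(h)$, so $p_i(x)=\tau^{e_i}+O(h)$. Enlarging the constant to cover the remaining unit vectors, we obtain
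\[
\sum_{i=1}^4a_ip_i(x)\geq\mu(a)-a_0-O\big(\sqrt{p_0(x)}\big)
\]
for all unit vectors $x$ and all $a\in\mathcal N$. The form $p=p_0+\delta\sum_{i=1}^4a_ip_i$ therefore satisfies $\pmin=\delta(\mu(a)-a_0)+O(\delta^2)$. Also $\norm{p}_\infty\leq1$ for small $\delta$. Take $H'=A(p)/\delta$.
\end{proof}

Let $F(a)$ be the constant multiple of $\det H(a)$ whose maximum modulus on the polydisc $\{|a_i|\leq|g_i|\text{ for all }i\}$ is $1$. It is a polynomial of degree $N$ on $\C^5$, and it is bounded by $e^{O(N)}$ on any fixed bounded set. By~\eqref{eq:K}, we may assume from now on that $N\leq K\ell^2$.

\subsection{The determinant near a fourfold zero}

\begin{lemma}\label{lem:small}
There is an absolute constant $c_1>0$ such that, for small $\varepsilon$,
\[
|F(g^{\rho,\sigma}+\delta u)|\leq e^{-c_1\ell^3}
\]
for all complex $\rho,\sigma,u_0,\dots,u_4$ of modulus at most $1$.
\end{lemma}

\begin{proof}
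The derivative $g'$ has a zero of order three at $1$. So $g'(\tau)=z^3$ has a solution $\tau(z)$ that is analytic near $z=0$ and real for real $z$, with $\tau(0)=1$. For small real $z$, it is the global minimizer of $g(\tau)-z^3(\tau-1)$. The minimum value is an analytic function of the form $-\kappa z^4+O(z^5)$ with $\kappa>0$. Let $-Y(z)$ be its Taylor polynomial of degree $40$, and let
\[
g_{[z]}(\tau)=g(\tau)-z^3(\tau-1)+Y(z).
\]
Then $\mu(g_{[z]})=O(|z|^{41})$ for small real $z$.

First fix real parameters $\rho,\sigma\in[1,2]$ and $u\in[-1,1]^5$. All estimates below are uniform in them. Define
\[
a^{(z)}=g_{[z]}^{\rho,\sigma}+\delta u,\qquad\psi_1(z)=F(a^{(z)}+\ii\delta),\qquad\psi_2(z)=F(a^{(z)}+\ii\sqrt\delta).
\]
These are polynomials of degree at most $40N$. For real $a$ and $y$, the number $|F(a+\ii y)|$ is a fixed multiple of $\prod_j|\lambda_j(H(a))+\ii y|$. In particular, $\psi_1$ and $\psi_2$ have no real zeros. We compare $\psi=\psi_1/\psi_2$ on two rays. Let $\omega=e^{2\pi\ii/3}$, let
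\[
r_1=\delta^{1/20},\qquad r_2=\delta^{1/40},\qquad r_3=\delta^{1/80},
\]
and let $r\in[r_1,r_2]$.

The vector $a^{(r)}$ is real and $\mu(a^{(r)})=O(\delta)$, so $H(a^{(r)})$ has an eigenvalue of modulus $O(\delta)$. Each eigenvalue $\lambda$ contributes a factor $|\lambda+\ii\delta|/|\lambda+\ii\sqrt\delta|\leq1$ to $|\psi(r)|$. Hence
\begin{equation}\label{eq:ray1}
|\psi(r)|\leq\min\{1,O(\sqrt\delta)\}.
\end{equation}
On the other ray, $(\omega r)^3$ is real. So $a^{(\omega r)}$ is a real vector plus the scalar $\ii y$, where
\[
y=\rho\operatorname{Im}Y(\omega r)\geq\kappa r^4/2\geq\kappa\delta^{1/5}/2.
\]
Each factor of $|\psi(\omega r)|$ is then at least $(y+\delta)/(y+\sqrt\delta)\geq1-O(\delta^{3/10})$. Since $N=O(\ell^2)$, we get $|\psi(\omega r)|\geq1/2$. Together with~\eqref{eq:ray1}, this gives
\begin{equation}\label{eq:integral}
\int_{r_1}^{r_2}\log\left|\frac{\psi(\omega r)}{\psi(r)}\right|\frac{dr}r\geq\Big(\frac\ell2-O(1)\Big)\frac\ell{40}\geq\frac{\ell^2}{100}.
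\end{equation}

Factor $\psi_1$ and $\psi_2$ into linear factors. Each zero $\zeta$ contributes to the left side of~\eqref{eq:integral} at most
\[
C_0=\sup_{\zeta\in\C}\int_0^\infty\left|\log\left|\frac{\omega r-\zeta}{r-\zeta}\right|\right|\frac{dr}r.
\]
This is a finite absolute constant. Indeed, the integral vanishes for $\zeta=0$, and otherwise we can rescale to $|\zeta|=1$. The logarithm is then at most a constant times $r$ near $0$, and a constant times $1/r$ near infinity, and its singularities in between are uniformly integrable. A zero with $|\zeta|>r_3$ contributes only $O(r_2/r_3)$ to~\eqref{eq:integral}, and there are at most $80N$ zeros. So one of $\psi_1,\psi_2$ has at least $\ell^2/(400C_0)$ zeros in the disc $|z|\leq r_3$.

That polynomial is bounded by $e^{O(N)}$ on the unit disc. Dividing by the Blaschke factors of these zeros shows that on $|z|\leq r_3$ it is bounded by
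\[
e^{O(N)}(3r_3)^{\ell^2/(400C_0)}\leq e^{-2c_1\ell^3},
\]
where $c_1>0$ is absolute and $\varepsilon$ is small. By~\eqref{eq:ray1} we have $|\psi_1|\leq|\psi_2|$ on $[r_1,r_2]$, so in either case $|\psi_1|\leq e^{-2c_1\ell^3}$ on this interval.

Finally, regard $\psi_1(r_2w)$ as a polynomial of degree $O(N)$ in the eight variables $(w,\rho,\sigma,u)$. We have bounded it on the box $[\frac12,1]\times[1,2]^2\times[-1,1]^5$. By Bernstein's inequality, it is at most $e^{O(\ell^2)-2c_1\ell^3}\leq e^{-c_1\ell^3}$ on the complex polydisc of radius $2$. Set $w=0$ and replace $u_0$ by $u_0-\ii$.
\end{proof}

\subsection{Propagation to the polydisc}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with an estimate in one variable. Let $|\beta|=1$, and let $P$ be a polynomial of degree at most $N$ with $|P|\leq1$ on the discs of radius $\delta$ around the $K$-th roots of $\beta$. These discs contain the set $\{\xi:|\xi^K-\beta|\leq\delta/2\}$. Outside that set, the function $P(\xi)^K/(\xi^K-\beta)^N$ is holomorphic, including at infinity. The maximum principle gives
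\begin{equation}\label{eq:lemniscate}
|P(\xi)|\leq(4/\delta)^{N/K}\qquad\text{for }|\xi|\leq1.
\end{equation}

Let $\widetilde F(\xi)=F(g_0\xi_0,\dots,g_4\xi_4)$. We claim that for $j=0,1,2,3$ and all $\rho,\sigma$ of modulus one,
\[
|\widetilde F(\xi)|\leq e^{-c_1\ell^3}(4/\delta)^{jN/K}
\]
whenever $|\xi_i|\leq1$ for $1\leq i\leq j$ and $|\xi_i-\rho\sigma^{e_i}|\leq\delta$ for all other $i$.

The case $j=0$ follows from Lemma~\ref{lem:small}. For the inductive step, fix all coordinates except $\xi_j$. Multiplying $\sigma$ by a $K^j$-th root of unity does not change $\rho\sigma^{e_i}$ for $i=0$ or $i>j$. As this root of unity varies, $\rho\sigma^{e_j}$ runs through all $K$-th roots of $\beta=(\rho\sigma^{e_j})^K$. Both statements hold trivially when $K=1$. The bound for $j-1$ thus applies when $\xi_j$ lies in any of the $K$ discs, and~\eqref{eq:lemniscate} gives the bound for $j$.

The pair $(\rho,\rho\sigma^{e_4})$ covers the two-dimensional torus. The case $j=3$ therefore bounds $\widetilde F$ on the whole torus $|\xi_0|=\dots=|\xi_4|=1$, where its maximum modulus is $1$. Hence
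\[
c_1\ell^3\leq\frac{3N}K(\ell+\log4).
\]
For small $\varepsilon$ this gives $N\geq c_1K\ell^2/4$. The theorem follows from~\eqref{eq:K} and $\ell=\frac12\log(1/\varepsilon)$.
\end{proof}

\section{Constrained polynomial optimization}\label{sec:constrained}

In this section we prove Theorems~\ref{thm:constrained} and~\ref{thm:newman}. We use standard properties of semialgebraic sets and functions from~\cite[Chapter 2]{BCR}.

\begin{lemma}\label{lem:general}
Every continuous semialgebraic function $f:\R^m\to\R$ has a root description.
\end{lemma}

\begin{proof}
There is a nonzero squarefree polynomial $\Phi(v,y)=\sum_{i=0}^D\phi_i(v)y^i$, with $\phi_D\neq0$, that vanishes on the graph of $f$. Then $D\geq1$ and $\disc_y\Phi\neq0$. Where $\phi_D\cdot\disc_y\Phi\neq0$, the position of $f(v)$ among the real roots of $\Phi(v,\cdot)$ is a semialgebraic function of $v$ with finitely many values. It is therefore determined by the signs of finitely many nonzero polynomials $g_1,\dots,g_s$. Let $C$ be the companion matrix of $\Phi/\phi_D$, and let $\Delta=\phi_D\cdot\disc_y\Phi\cdot g_1\cdots g_s$. This gives (R3).

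On $U_\delta$, each factor of $\Delta$ has modulus at least a constant times $\delta$. For large $W$, property (R2) follows from Lemma~\ref{lem:calculus}, Cauchy's bound and the product formula for the discriminant, as in Lemma~\ref{lem:sphere}. By the {\L}ojasiewicz inequality, $f$ is H\"older continuous on compact sets. So (R1) also holds for large $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newman}]
Rescale so that $X$ lies in the unit ball. By the semialgebraic Tietze theorem, $f$ extends to a continuous semialgebraic function on $\R^m$. Lemma~\ref{lem:general} and Theorem~\ref{thm:rational} give an $\varepsilon$-approximation of degree $O(\log^2(1/\varepsilon))$ with no real poles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constrained}]
Fix $x_0\in X$, and let $v\in\R^m$ be linear coordinates for the function $(p-p(x_0))|_X$. If $m=0$, take $A_k(p)=p(x_0)$. Otherwise let $f(v)=\min_Xp-p(x_0)$. This function is continuous, semialgebraic, nonpositive and positively homogeneous. The range $\max_Xp-\min_Xp$ is a norm in $v$, so it is at least $\norm{v}/H$ for some $H\geq1$. Apply Proposition~\ref{prop:window} with $\varepsilon=2^{-k}/H$, put $A_k(p)=p(x_0)I+A(v)$, and conclude as in the proof of Theorem~\ref{thm:upper}.
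\end{proof}

\begin{example}[Tensor spectral norm]
Let $X$ be a product of spheres and let $p$ be a multilinear form. Then $-\min_Xp$ is the real spectral norm of the corresponding tensor, and the range of $p$ is twice this norm. For each fixed tensor format, $-\eta_k$ is thus an upper bound on the spectral norm within a factor $1+2^{1-k}$, and it comes from a matrix of size $O(k^2)$.
\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

The function $S$ is odd, so we may assume that $\re t>0$. Then $|\arg t|\leq\pi/2-\varphi$. The $a$-th summand of $S$ equals $\operatorname{sech}(ah-\log t)$. The Fourier transform of $\operatorname{sech}$ is $\xi\mapsto\pi\operatorname{sech}(\pi\xi/2)$, so Poisson summation gives
\[
\frac h\pi\sum_{a\in\mathbb Z}\operatorname{sech}(ah-\log t)=\sum_{l\in\mathbb Z}\operatorname{sech}(\pi^2l/h)\,e^{-2\pi\ii l(\log t)/h}.
\]
The term $l=0$ equals $1$. Every other term has modulus at most $2e^{-2\pi|l|\varphi/h}=2\gamma^{2\pi|l|}$, and these bounds sum to at most $\gamma$.

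For $|a|>J$ we have $|\re(ah-\log t)|\geq|a|h-\log(1/\gamma)\geq\log2$, so $|\operatorname{sech}(ah-\log t)|\leq3e^{-|a|h}/\gamma$. The terms omitted from $S$ therefore contribute at most $6e^{-Jh}/(\pi\gamma)\leq2\gamma$.\qed

\section{Proof of Proposition~\ref{prop:min}}\label{app:min}

We may assume that $\varepsilon\leq1$. We regard forms as functions on the sphere, and constants may depend on $n$ and $d$. Let $\bar p$ be the mean of $p$. There is a constant $C$ with $\norm{p}_\infty\leq C\bar p$ for all $p\geq0$. So the linear map $B(p)=A(p)+C\varepsilon\bar p\,I$ sends nonnegative forms to positive semidefinite matrices.

For a unit vector $x$, let $p_x=1-\langle x,\cdot\rangle^2$. Its minimum is zero, so there is a unit vector $\psi_x$ with $\langle\psi_x,B(p_x)\psi_x\rangle=O(\varepsilon)$. If $|q|\leq tp_x$, then $-tB(p_x)\preceq B(q)\preceq tB(p_x)$. Since $\norm{B(p_x)}=O(1)$, this implies $\norm{B(q)\psi_x}=O(t\sqrt\varepsilon)$.

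Let $y$ be a unit vector with $p_x(y)=\rho^2>0$, and let $h=p_x/\rho^2$. In the identity
\[
1=h(2-h)+(1-h)^2,
\]
both terms are restrictions of forms of degree $2d$. They are bounded in modulus by $O(\rho^{-4})p_x$ and $O(\rho^{-4})p_y$, respectively. Applying $B$ gives $|\langle\psi_x,\psi_y\rangle|=O(\rho^{-4}\sqrt\varepsilon)$.

Take $N+1$ equally spaced points on a quarter of a great circle, so that $1/\rho=O(N)$ for every pair. The vectors $\psi_x$ are linearly dependent, so two of them have inner product at least $1/N$ in modulus. Hence $1/N=O(N^4\sqrt\varepsilon)$.\qed

\end{document}
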